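# The Length Function Barrier for Blocking Flow Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Rao solve the maximum flow problem in $O(\Lambda\log U)$ blocking flow steps, where $\Lambda=\min(n^{2/3},m^{1/2})$, by giving length zero to arcs of large residual capacity. We determine how far other length functions can improve this count. In our model the algorithm knows the whole network. Before each step it picks a flow bound $\Delta$, which is a power of two or infinite, and an arbitrary nonincreasing function of the residual capacity that becomes zero at $3\Delta$. A worst-case subroutine supplies the flow in the admissible graph. For all $m\ge n$ and $U\ge n^3$, the best possible number of steps in this model is $\Theta(\min(n,\Lambda\log U))$.

## 1. *Introduction*

The blocking flow method of Dinitz [1970] finds a maximum flow in at most $n$ steps, using distances in which every residual arc has length one. Goldberg and Rao [1998] let the length of an arc depend on its residual capacity. For a network with $n$ vertices, $m$ arcs, and integral capacities of at most $U$, their binary length function needs $O(\Lambda\log U)$ steps, where $\Lambda=\min(n^{2/3},m^{1/2})$. They also show that a wide class of other length functions can be analyzed in the same way.

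This leaves open whether some length function does better. The binary algorithm itself says little about the question, because it deliberately sends only about a $1/\Lambda$ fraction of the remaining flow per step. Another algorithm could take larger steps, use many different lengths, and redesign its lengths after every step.

In this paper we show that these freedoms save at most a constant factor over the better of the unit and binary length functions. We allow any nonincreasing function of the residual capacity, chosen anew at each step with unlimited computation. We keep Goldberg and Rao's admissible graph and their connection between zero lengths and the flow bound $\Delta$, and we require a finite $\Delta$ to be a power of two. The flow subroutine is a black box that may return any flow meeting its specification. For $m\ge n$ and $U\ge n^3$ we construct one network and one subroutine on which every such algorithm needs
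$$\Omega(\min(n,\Lambda\log U))$$
steps. Thus both terms of $\Lambda$, and the whole factor $\log U$, are necessary in this model.

Table I lists the closest earlier lower bounds known to us. All of them concern unit lengths.

TABLE I. LOWER BOUNDS ON THE NUMBER OF STEPS.

| Lengths | Capacities | Steps | Reference |
|---|---|---|---|
| unit | arbitrary | $\Omega(n)$ | [Galil 1981] |
| unit | unit | $\Omega(n^{2/3})$ | [Even and Tarjan 1975] |
| unit | at most $U$ | $\Omega(\min(n,U^{1/3}n^{2/3}))$ | [Fernández-Baca and Martel 1989] |
| every rule of Section 3 | at most $U$, $U\ge n^3$ | $\Omega(\min(n,\Lambda\log U))$ | this paper |

Our bound limits a method, not the problem. Continuous optimization gives almost-linear time [Chen et al. 2022], and a recent preprint gives near-linear time [Wice 2026]. The augmenting path algorithms of Bernstein et al. [2024] and Li [2026] derive their arc weights from the global structure of the graph. All of these lie outside our model.

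The main difficulty is to obtain the product of $\Lambda$ and $\log U$. Our examples use about $k^2$ arcs to force $k$ steps at one capacity scale, so a separate subnetwork for each scale gives only $\sqrt{m\log U}$. We therefore use the same arcs at many scales. The building block is the familiar path with side exits, which we reload by sending flow through it backward. Recharging by backward flow also drives the nonterminating examples for the Ford–Fulkerson method [Zwick 1995; Backman and Huynh 2018]. There the paths can be chosen freely. Here they must be admissible for lengths chosen by an opponent.

Section 2 fixes notation, and Section 3 states the model and the main theorem. We construct the network in Section 4 and the subroutine in Section 5. Section 6 proves the lower bound. Section 7 gives two variants, and Section 8 lists open questions.

## 2. *Background*

A network has a source $s$, a sink $t$, and no parallel arcs. An arc and its reverse may both be present. The residual capacity of an arc $a$ under a flow $f$ is $u_f(a)$. We write $F$ for the *residual flow value*, the maximum flow value minus $|f|$. Flows may be fractional unless we say otherwise. The logarithm $\log$ has base two.

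The *gain* of a step that lowers the residual flow value from $F$ to $F'$ is $\omega=\ln(F/F')$. Throughout, a prime on a state variable denotes its value after the step.

## 3. *Length Rules*

At each step a *rule*, which may depend on the network and the entire history, chooses

- a number $\Delta\in\{2^i:i\in\mathbf Z\}\cup\{\infty\}$, and
- a nonincreasing function $\varphi:(0,\infty)\to[0,\infty)$ with $\varphi(x)>0$ for $x<3\Delta$ and $\varphi(x)=0$ for $x>3\Delta$.

A residual arc $a$ gets length $\varphi(u_f(a))$. Let $d$ be the distance to $t$. A residual arc $(i,j)$ is *downhill* if $d(i)>d(j)$. It is *admissible* if it is downhill, or if $d(i)=d(j)$ and it either has length zero or is *special*. Here special means that $u_f(i,j)\ge2\Delta$ and $(j,i)$ is a residual arc of length zero. These definitions follow Goldberg and Rao. Every arc of a shortest path to $t$ is admissible.

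A *subroutine* then returns a sum of flows on simple admissible $s$-$t$ paths that respects the residual capacities. The value must be at most $\Delta$. If it is less than $\Delta$, the flow must be *blocking*: after the augmentation, every admissible $s$-$t$ path contains a saturated arc. Since the paths are simple, a step changes the flow through any vertex by at most $\Delta$. The run ends when $F<1$.

The binary length function and the function $\lfloor3\Delta/x\rfloor$ of Goldberg and Rao both fit this definition. Dinitz's algorithm is the rule $\Delta=\infty$, $\varphi=1$.

LEMMA 3.1. *For $U\ge n$, some rule ends within $O(\min(n,\Lambda\log U))$ steps against every subroutine.*

PROOF. Dinitz's rule needs at most $n$ steps. For binary lengths and fixed $\Delta$, Goldberg and Rao [1998, Corollary 4.2 and Theorem 4.3] show that $d(s)$ never decreases and that a blocking step increases it, provided no arc flow changes by more than $\Delta$. Their Lemmas 6.1 and 6.2 give $F=O(\Delta\min(m/d(s),\,n^2/d(s)^2))$. Fix $\Delta$ at the least power of two that is at least $F/\Lambda$. Then $F$ halves within $O(\Lambda)$ steps. Repeat this $O(\log(nU))$ times. □

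Our main result is the matching lower bound.

THEOREM 3.2. *Let $n\ge2$, $m\ge n$, and $U\ge n^3$. There are a network with at most $n$ vertices, at most $m$ arcs, and integral capacities of at most $U$, and a subroutine, such that every rule needs $\Omega(\min(n,\Lambda\log U))$ steps. If the rule always chooses $\Delta\ge\max(1,F/n)$, all flows are integral.*

## 4. *Reloadable Ladders*

Let $g_0$ be a sufficiently large absolute constant. The construction has two parameters: $k=2^\lambda$ with $\lambda\ge2g_0$, and an integer $L\ge1$. Put
$$F_0=2^{3L}k^4,\qquad \gamma=2^Lk.$$
The network is a series composition of *ladders*, one for each integer $g$ with $g_0\le g\le\lambda-g_0$. Each has maximum flow value $F_0$. A flow that blocks one ladder blocks the network. The task of ladder $g$ is to block the steps in which $\Delta$ is about $F/2^g$.

Ladder $g$ has the parameters
$$h=\lambda-g,\qquad Q=2^{\lfloor\min(g,h)/20\rfloor},\qquad b=2^g/Q,\qquad w=Q^2b,\qquad \kappa=Q^2k.$$
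Let $R=L+3$ if $g=g_0$, and $R=\min(Q^2h,L+3)$ otherwise. Let $K=\kappa R$, and let $N$ be the least power of two with $N^2\ge w$. Since $b\ge Q^{19}$ and $Q$ is large,
$$4N\le b\le w\le k\le\kappa\le k^{1.05}.$$
The sum of $1/Q$ over all ladders tends to zero as $g_0$ grows, uniformly in $\lambda$.

**The graph.** A *strand* has vertices $c_0,\dots,c_{K+1}$, and we write $z=c_{K+1}$. For $1\le i\le K+1$, *hop* $i$ joins $c_{i-1}$ to $c_i$ through two layers $X_i$ and $Y_i$ of $N$ vertices each. Arcs called *links* go from $c_{i-1}$ to all of $X_i$ and from all of $Y_i$ to $c_i$. For $1\le i\le K$, *rung* $i$ is the arc $(c_i,z)$.

There are $Q^2+Q$ *tracks*. In every hop, each track has $b/(4N)$ perfect matchings from $X_i$ to $Y_i$, given by cyclic shifts. Different tracks use different shifts, which is possible because $(Q^2+Q)b/(4N)\le N$.

A ladder consists of four strands. It has two vertices $e_1,e_2$ in the role of $c_0$, two vertices $z_1,z_2$ in the role of $z$, and one strand from each $e_i$ to each $z_j$. Its source has an arc to each $e_i$, and each $z_j$ has an arc to its sink. These four terminal arcs have capacity $F_0/2$.

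Links, track arcs, and rungs are *forward* arcs. Their capacities, specified below, are at most $F_0$, and those of capacity zero are omitted from the input. The reverse of every forward arc has capacity $3F_0$.

**Symmetry.** We treat the four copies of a rung as one *bundle* of *width* 4. Likewise, the links on one side of a hop form a bundle of width $4N$, and the arcs of one track in one hop form a bundle of width $b$. Our subroutine spreads flow evenly over each bundle. All arcs of a bundle thus have the same residual capacity, called its *size*.

The residual network is then invariant under rotating the layers, exchanging $e_1$ with $e_2$, and exchanging $z_1$ with $z_2$. Hence $d(c_i)$, $d(X_i)$, and $d(Y_i)$ are well defined, and we may reason about one strand with bundles in place of arcs. In this quotient, a simple path from $c_0$ to $z$ moves only forward. The terminal arcs lie on shortest paths and are always admissible.

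**States.** At most one set of $Q^2$ tracks is designated as the *cable*. We treat it as one bundle of width $w$ in each hop. There are two kinds of *routes* from $c_0$ to $z$.

- Each track outside the cable, with the links, is a route through all the hops.
- For $j\le K$, *cable route* $j$ follows the cable to $c_j$ and takes rung $j$, which is its *exit*. Cable route $K+1$, the *tail*, follows the cable to $z$. Its exit is the cable in the last hop.

A *state* gives each route a nonnegative *amount*. The total residual capacity of a forward bundle is the sum of the amounts of the routes using it. The amounts add up to $F$, because the routes form a residual flow that saturates the cut consisting of the rungs and the last hop. In particular, forward sizes never exceed $F_0$, and reverse residual capacities are at least $2F_0$. To *drain* a route is to send flow along it.

A nonempty track outside the cable is *loose*. Let $q$ be the number of loose tracks and $D$ their total amount. Let $r_j$ be the amount of cable route $j$, let $S_j=r_j+\dots+r_{K+1}$, and let $M=S_1$. Thus $F=M+D$. The cable has size $S_j/w$ in hop $j$. Exit $j$ has size $\rho_j=r_j/4$ for $j\le K$, and $\rho_{K+1}=r_{K+1}/w$.

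The *standard profile* of scale $\sigma$ is
$$\rho_j=\sigma\,2^{\lfloor(K-j)/\kappa\rfloor}\quad(j\le K),\qquad\rho_{K+1}=\sigma .$$
Its total amount is $4\sigma\kappa(2^R-1)+\sigma w\le4\sigma\kappa2^R$.

The initial state defines the forward capacities. It has no loose tracks. Take the standard profile of scale $F_0/(2^{R+1}\kappa)$, and reduce the amounts $r_1,r_2,\dots$ in order until the total is $F_0$. This leaves one of the first $\kappa$ rungs nonempty. The scale is a multiple of $\gamma$, so the capacities are integral.

LEMMA 4.1. *The network has $O(k^{3/2}+kL)$ vertices and $O(k^2+kL)$ arcs.*

PROOF. A ladder has $O(KN)$ vertices and $O(Kw)$ arcs. For $g=g_0$ both are $O(kL)$. For $g>g_0$,
$$KN=O(k^{3/2}Q^5h\,2^{-h/2}),\qquad Kw\le k^2Q^5h\,2^{-h}.$$
Since $Q^5\le2^{h/4}$, the sums over $h$ converge. □

## 5. *The Subroutine*

Each ladder cycles through three stages, which together form a *generation*.

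- *Loading* starts with $q\le Q$ by designating $Q^2$ empty tracks as the cable. It ends when $M\ge F/2$.
- *Running* ends when all rungs are empty and no loose track has size greater than $\rho_{K+1}$. The cable is then *released*: its tracks become loose.
- *Thinning* ends when $q\le Q$.

The first generation starts in the running stage. The ending conditions are tested between steps, so a stage may be empty.

Call a forward bundle *large* if its size is at least $2\Delta$. The reverse of a large bundle has residual capacity at least $2F_0\ge4\Delta$, and so has length zero. This gives the two facts about admissibility on which the construction rests:

*A large bundle is admissible. Any other forward bundle is admissible exactly when it is downhill.*

A route is *open* if all its bundles are large. A link has at least the size of any track in its hop. So a loose track is open when it is large, and cable route $j$ is open when $\min(S_j/w,\rho_j)\ge2\Delta$.

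A ladder carries a flow of value $v\le\Delta$ as follows.

(1) If some loose track is large, take a largest one. If the ladder is loading and this track has size greater than $3\Delta$, perform a *load*, described below. Otherwise drain $v$ from the track.

(2) If no loose track is large but some cable route is open, drain $v$ from an open cable route whose exit size is greatest.

(3) If no route is open, list the admissible loose tracks by increasing amount, followed by the admissible cable routes by increasing index. Drain them in this order, emptying each before starting the next.

In cases (1) and (2) the ladder *offers* $\Delta$, and the chosen route keeps at least half its amount. In case (3) it offers the total amount on its list. The value $v$ of the step is the minimum of $\Delta$ and the offers of all ladders.

**Loads.** When $M>0$, the *front* $p$ is the least index with $r_p>0$. A load adds a standard profile, restricted to the exits after the front. If the cable is empty it uses all exits, and if $p=K+1$ it uses only the tail. The added scale is the largest multiple of $\gamma$, possibly zero, for which the added amount $\bar v$ is at most $v$. While $F\ge F_0/2^L$, we have
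$$v-\bar v\le4\gamma\kappa2^R\le F/\kappa.\tag{1}$$

The remainder $v-\bar v$ goes directly along the chosen track. Each of the other units goes from some $e_i$ to some $z_j$ along the track, backward along a cable route to $e_{3-i}$, and along the track to $z_{3-j}$. This path uses three different strands and is simple. We average over the four choices of $(i,j)$. The track loses $v+\bar v$, and the cable gains $\bar v$.

These paths are admissible. The track, the links, and all reverse arcs have length zero, so $d$ is constant on the strands.

LEMMA 5.1. *In case (3) the following hold.*

(a) *If cable route $j$ is admissible, so is every nonempty cable route $i<j$.*

(b) *Either the offer is at least $\Delta$, or draining the whole list blocks the ladder.*

(c) *Suppose the cable is large in no hop, $i<K$, and $\rho_i\ge\rho_j$ for all $j>i$. If a cable route after $i$ is admissible, then $D>0$ and all loose tracks are admissible.*

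PROOF. (a) Route $j$ is not open, so its exit or its cable bundle in hop $j$ is not large. That bundle is downhill. Hence $d(c_i)>d(z)$, and rung $i$ is admissible. The rest of route $i$ is part of route $j$.

(b) Suppose an admissible simple path $P$ from $c_0$ to $z$ has no saturated bundle after the list is drained. No loose track is large, so each track bundle of $P$ is downhill or is a large part of the cable. In either case the cable, if nonempty, is admissible in that hop. If $P$ ended with rung $i$, then route $i$ would be on the list and the rung would be saturated. So $P$ passes through all the hops.

No route is open, so the last track bundle of $P$ is not large and is therefore downhill. Thus $d(c_i)>d(z)$ for all $i\le K$, and every nonempty cable route is admissible. If the cable is large in some hop, the offer is at least $M\ge2\Delta w$. Otherwise every hop is downhill, and the loose tracks are on the list too. Then every route is emptied, which contradicts the choice of $P$.

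(c) The admissible route goes downhill in hop $i+1$, so
$$d(Y_{i+1})<d(c_i)\le d(z)+\varphi(\rho_i).$$
A shortest path from $Y_{i+1}$ to $z$ therefore avoids $c_i$. It also avoids the exits after $i$, each of which has length at least $\varphi(\rho_i)$. So it runs forward through the remaining hops and crosses the last one on a loose track. Together with the beginning of the given route, it forms an admissible path through all the hops. No track bundle is large, so every hop is downhill and every loose track is admissible. □

By part (b), the subroutine meets its specification. It follows this strategy until $F\le F_0/2^L$ or $kL$ steps have passed. After that it augments along arbitrary admissible paths.

## 6. *Step Bounds*

Consider the steps in which the strategy is followed. Let $T\ge1$ be their number and $W$ their total gain. If the last of them takes $F$ below $F_0/2^L$, we reduce its value, for the analysis only, so that it ends at $F_0/2^L$. This is harmless, because the estimates below hold for every $v$ not exceeding $\Delta$ and the offer.

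Fix a ladder. If $g>g_0$, it *covers* the steps with $F/2^g<\Delta\le2F/2^g$, each of which has gain less than 1. If $g=g_0$, it covers all steps with $\Delta>F/2^g$. We will show that the covered steps have total gain $O((W+T/k)/Q)$. The hidden constants in Lemmas 6.1–6.6 do not depend on $g_0$.

Define
$$\beta_j=\frac2\kappa\quad(j\le K-\kappa),\qquad\beta_j=\frac2{K-j+w/4}\quad(K-\kappa<j\le K),\qquad\beta_{K+1}=0.$$
Then $\beta_j\le8/w\le1/Q$. Since $\kappa/w=Q2^h$, we also have $B:=\sum_{j>K-\kappa}\beta_j=O(h)$.

LEMMA 6.1. *At all times, $r_j\le\beta_jS_{j+1}$ for $j\le K$.*

PROOF. It suffices to show that $\rho_j\ge\rho_i/2$ whenever $i<j\le i+\kappa$. The initial state and the standard profile have this property. Case (3) preserves it, because by Lemma 5.1(a) a cable route is drained only when all earlier ones are empty.

Suppose case (2) drains route $j$. An earlier route with a greater exit size would also be open, so $\rho_i\le\rho_j$ for all $i<j$. The step leaves at least half of $\rho_j$.

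During loading, $M<D$ and $q\le Q$, so the cable has smaller size than the largest loose track. Hence case (2) does not occur, and the exits after the front keep their standard proportions. A load only raises their common scale. □

A rung is *fresh* if it lies after the front and has not been drained in this generation. Other nonempty rungs are *worn*. The size of a fresh rung is at least that of every later exit.

Let $Z=S_{p+1}$ if $p\le K$. Let $Z=M$ if $p=K+1$ or the cable is empty. By Lemma 6.1, $Z\le M\le(1+1/Q)Z$.

A step of the loading or running stage is *wide* if the cable is large in some hop and no loose track is large. Otherwise it is *narrow*. Covered steps are narrow, and so are all steps of the loading stage. A narrow step belongs either to case (1), or to case (3) with no large track bundle.

A narrow step is *exceptional* if it empties the last loose track or drains the tail. It leaves $D=0$: if the tail is admissible in such a step, every hop is downhill and the loose tracks are drained first. An exceptional step ends the loading stage, and one that drains the tail ends the running stage. So a generation has at most two of them.

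Suppose a step moves the front from $p$ to $p'>p$. Its *charge* $\chi$ is $\beta_{p+1}+\dots+\beta_{p'}$ if it is narrow and not exceptional, and $\beta_{p'}$ if it is wide. All other steps have charge zero. A generation is *complete* once its front exceeds $K-\kappa$. Let $G$ be the number of complete generations. Only the last generation can be incomplete.

We need one elementary inequality. If $v\le x/2$ and $x\le F\le(1+3/Q)x$, then
$$\ln\frac{x}{x-v}\le\Bigl(1+\frac6Q\Bigr)\ln\frac F{F-v}.\tag{2}$$
To see this, integrate $1/(x-\tau)\le(1+6/Q)/(F-\tau)$ over $0\le\tau\le v$.

LEMMA 6.2.

(a) *A narrow step that is not exceptional has $Z'\ge e^{-\chi}Z$.*

(b) *A wide step has $\ln(Z/Z')\le(1+6/Q)\omega+\chi$.*

(c) *A generation with $T_1\ge1$ steps charges at most $3T_1$ indices, each once. Its total charge is at most $6T_1/\kappa$, plus $B$ if it is complete.*

PROOF. (a) Case (1) does not decrease $Z$. In case (3), apply $S_j\le(1+\beta_j)S_{j+1}$ for $p<j\le\min(p',K)$.

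(b) In a wide step $M\ge2\Delta w$ and $D\le2\Delta bQ\le M/Q$. If the front stays, then $Z'\ge Z-v$, and we apply (2) with $x=Z$. If it moves, then $Z\le M$ and $Z'\ge(M-v)/(1+\beta_{p'})$, and we apply (2) with $x=M$.

(c) The front never moves backward, so no index is charged twice. By Lemma 5.1(c), a narrow step that empties two fresh rungs is exceptional. Each step therefore charges at most one index more than the number of worn rungs it empties. There is at most one worn rung initially. Each step creates at most one more, namely the new front or the rung drained in case (2). The total is at most $2T_1+1$. □

Next we show that generations are long.

LEMMA 6.3. *If $R=L+3$, then $G=0$. In every case, $G=O\bigl((W+T/\kappa)/(Q^2h)\bigr)$.*

PROOF. When a generation of scale $\sigma$ becomes complete, $M\le5\sigma\kappa$. In the first generation $F=M$. For $R=L+3$, completion would give $F\le5F_0/2^{L+4}<F_0/2^L$, so $G=0$.

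Now let $R=Q^2h$. Consider a complete generation with $T_1$ steps and gain $W_1$. We show that $W_1+T_1/\kappa=\Omega(R)$. Let $p$ and $\sigma$ be the front and the scale just after its last load, or at the start if it is the first generation. No exceptional step has occurred by then.

If $p>K/2$, at least $K/2$ indices have been charged. Lemma 6.2(c) gives $T_1/\kappa\ge R/6$.

Otherwise rungs $K/2+1,\dots,K/2+\kappa$ give $Z\ge2\sigma\kappa2^{R/2}$. By the moment of completion, $Z$ has fallen by a factor of at least $2^{R/2-2}$. If $D=0$ at that moment, $F$ has fallen by this factor too. If $D>0$, there has been no exceptional step, and Lemma 6.2 gives
$$(R/2-2)\ln2\le2W_1+6T_1/\kappa+B.$$
Since $B=O(h)$ and $Q$ is large, the claim follows. □

We now bound the covered gain in each of the three stages. The total charge of all steps is $O(T/\kappa+Gh)$.

LEMMA 6.4. *The covered steps of the running stages have total gain $O(Gh+T/\kappa+W/Q)$.*

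PROOF. Use the potential $\Psi=\ln(F/Z)\ge0$. It starts at no more than $2/\kappa$ in the first running stage, and at no more than 1 in each of the at most $G$ later ones. A narrow step that is not exceptional changes $\Psi$ by at most $\chi-\omega$. A wide step raises it by at most $\chi+6\omega/Q$.

An exceptional step leaves $\Psi\le1$. There are no such steps if $G=0$, in particular if $g=g_0$. Otherwise there are $O(G)$ of them, and each covered one has gain less than 1. Covered steps are narrow, so summing the changes of $\Psi$ proves the lemma. □

LEMMA 6.5. *The covered steps of the thinning stages have total gain $O(Gh+W/Q)$.*

PROOF. Throughout a thinning stage, the $Q$-th largest track has at least half the size of the largest. This holds at the start, when the $Q^2$ released tracks are largest. Case (1) takes at most half of a largest track. Case (3) does not touch the $Q$ largest tracks unless it ends the stage. So every track has size at most $2F/(Qb)=2F/2^g$, and covered steps belong to case (3).

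Let $x$ be $F$ minus the smallest amount of a loose track. Since $q>Q$, the potential $\ln(F/x)$ lies between $0$ and $1/Q$. A step of case (1) has $x'\ge x-v$, so by (2) it raises the potential by at most $6\omega/Q$.

In case (3), $x$ changes only when a track is emptied and the next one becomes the smallest. If $j$ tracks remain above the new smallest one, $x$ falls by a factor of at most $1+1/j$. Before the last step of the stage, each $j$ occurs at most once and $Q\le j\le Q^2+Q$. These drops total $O(\log Q)=O(h)$ in the logarithm. Apart from them, a step of case (3) lowers the potential by its gain.

The last step, if covered, has gain less than 1. There are at most $G$ thinning stages. □

The next lemma is where the step bound needs $\Delta$ to be a power of two.

LEMMA 6.6. *The covered steps of the loading stages have total gain $O(Q(Gh+T/\kappa))$.*

PROOF. Consider one loading stage, with $T_1$ steps and total charge $\chi_1$. Let $A$ be the sum of $v/F$ over its loads. The ratio $Z/F$ lies in $[0,1]$. A load raises it by at least $\bar v/(2F)$. Any other step, except possibly the last, lowers it by at most its charge. By (1),
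$$A\le2+2\chi_1+T_1/\kappa.$$
There are at most $G$ loading stages, so it suffices to bound the covered gain of this one by $O(Q(1+A))$.

Let $y$ be the largest size of a loose track. Then $F\ge by$, and $F\le2Qby$ at the start of each step.

First consider the steps that end with $q\ge2$. They form an initial part of the stage. In them $y$ changes only in case (1), and then by at most $2v/b\le y/8$. Suppose a step of case (1) has $3\cdot2^i<y<4\cdot2^i$. Since $2\Delta\le y$ and $\Delta$ is a power of two, $\Delta\le2^i$. So $y>3\Delta$, and the step is a load.

If $y$ crosses this whole interval, loads inside it lower $y$ by at least $2^i/2$. Their values add up to at least $b2^i/4$, and they occur while $F\le8Qb2^i$. Each crossed interval thus contributes at least $1/(32Q)$ to $A$. If $y$ falls from $y_1$ to $y_2$ during these steps, then $\log(y_1/y_2)\le32QA+2$. Their total gain is at most $\ln(2Qy_1/y_2)=O(Q(1+A))$.

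At most one step takes $q$ below 2, and if covered it has gain less than 1. In a step that starts with $q=1$, we have $y>F/(2b)$. If it is covered, then $\Delta\le2F/(Qb)<y/3$, so it is a load, and its gain is at most $2v/F$. Such steps contribute at most $2A$. □

Combining the ladders gives the key result.

THEOREM 6.7. *On the network of Section 4, with the subroutine of Section 5, every rule needs $\Omega(kL)$ steps to reach $F\le F_0/2^L$.*

PROOF. We may assume that the rule succeeds within $kL$ steps, so that $W=L\ln2$. By Lemmas 6.3–6.6 and $\kappa=Q^2k$, the steps covered by one ladder have total gain
$$O\Bigl(QGh+\frac{QT}\kappa+\frac WQ\Bigr)=O\Bigl(\frac{W+T/k}{Q}\Bigr).$$
For large $g_0$, the sum over all ladders is at most $(W+T/k)/2$. A step that no ladder covers has $\Delta\le2^{g_0}F/k$, and hence gain at most $2^{g_0+1}/k$. Therefore
$$W\le\frac12\Bigl(W+\frac Tk\Bigr)+\frac{2^{g_0+1}T}k,$$
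and $T=\Omega(kW)=\Omega(kL)$. □

PROOF OF THEOREM 3.2. For bounded $n$, a single arc suffices. Otherwise let $\delta>0$ be a small constant, let $k$ be the largest power of two not exceeding $\delta\Lambda$, and let
$$L=\min\bigl(\lfloor(\log U)/27\rfloor,\ \lfloor\delta n/k\rfloor\bigr).$$
By Lemma 4.1 and $m\ge n$, the network has at most $n$ vertices and $m$ arcs. Its capacities are at most $3F_0\le U^{1/9}n^{8/3}\le U$. Since $F_0/2^L\ge1$ and $kL=\Omega(\min(n,\Lambda\log U))$, Theorem 6.7 gives the bound.

It remains to prove integrality. While the strategy is followed, $\Delta\ge F/n\ge\gamma$, because $k^3\ge n$. So every finite $\Delta$ is a multiple of $\gamma$, as are the initial amounts and the loads. New amounts and step values arise from these by addition, subtraction, and taking minima, except that a release divides the tail by $Q^2$. By Lemma 6.3 and $T\le kL$, the logarithm of the product of all these divisors is at most
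$$\sum_g2G\log Q=O(L)\sum_g Q^{-2}\le L.$$
Hence all amounts remain multiples of $\gamma/2^L=k$, which every width divides. After the strategy stops, $\Delta\ge1$ keeps ordinary path augmentations integral. □

## 7. *Variants*

Goldberg and Rao find a $(1+\epsilon)$-approximate maximum flow in $O(\Lambda\log(m/\epsilon))$ steps. The dependence on $\epsilon$ is also necessary in our model.

THEOREM 7.1. *For $m\ge n\ge2$ and $0<\epsilon\le1/2$, there are a network with at most $n$ vertices, at most $m$ arcs, and integral capacities $(n/\epsilon)^{O(1)}$, and a subroutine, such that every rule needs $\Omega(\min(n,\Lambda\log(1/\epsilon)))$ steps to come within a factor $1+\epsilon$ of the maximum flow value.*

PROOF. Such a flow has $F\le\epsilon F_0$. Apply Theorem 6.7 with $k$ as above and $L=\min(\lfloor\log(1/\epsilon)\rfloor,\lfloor\delta n/k\rfloor)$. □

The union of the paths of a load contains cycles. They lie inside a strongly connected component of zero-length arcs, where the specification leaves the routing free. Without loads we obtain a weaker bound for a more restricted subroutine.

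THEOREM 7.2. *For $m\ge n\ge2$ and $U\ge n^3$, every rule needs*
$$\Omega\bigl(\min\bigl(n,\ (m\log U)^{1/2},\ (n^2\log U)^{1/3}\bigr)\bigr)$$
*steps in the worst case, even if the subroutine must return acyclic flows.*

PROOF. Use only the ladder $g=\lambda-g_0$, with $R=L+3$, and let it cover all steps with $\Delta>F/2^g$. Then $G=0$, so the strategy uses only forward arcs, which form an acyclic graph. Lemma 6.4 and the proof of Theorem 6.7 give $\Omega(kL)$ steps. The ladder has $O(k^{3/2}L)$ vertices and $O(k^2L)$ arcs. Take $L=\min(\lfloor(\log U)/27\rfloor,\lfloor\delta n\rfloor)$ and $k=\Theta(\min((n/L)^{2/3},(m/L)^{1/2}))$, with $\delta$ small enough that $k\ge2^{2g_0}$. □

## 8. *Concluding Remarks*

Within the model of Section 3, and for $m\ge n$ and $U\ge n^3$, the better of the unit and binary length functions is optimal up to a constant factor. A smaller step count has to come from something the model excludes. Examples are lengths that are not a monotone function of residual capacity, a different admissible graph, values of $\Delta$ that vary continuously, or a guarantee about which flow the subroutine returns.

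The last possibility seems the most interesting. Theorem 3.2 does not apply to any particular implementation of the subroutine, and for acyclic flows Theorem 7.2 leaves a gap of up to $(\log U)^{2/3}$. We also do not know whether the full factor $\log U$ is needed when $U$ is much smaller than $n$.
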